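# EXACT ASYMPTOTIC RISK OF SHAPE RESTRICTED AND PENALIZED REGRESSION ESTIMATORS AT THE CRITICAL SMOOTHING SCALE

Claude

*Autonomous unpublished manuscript*

**Running headline:** Risk and degrees of freedom under shape restrictions.

*Abstract:* Least squares regression with a convex penalty on $k$th differences is studied. The penalty may be infinite, so that shape restrictions are included. The design is equally spaced, the errors are i.i.d. with eight moments, the regression function is $C^k$ and obeys the restriction, and the penalty has weight $n^{-2k/(2k+1)}$. The normalized squared error is shown to converge to a constant. When this constant is positive, the risk is asymptotically $(1-\frac1{2k})\sigma^2$ times the degrees of freedom, whatever the penalty. Isotonic regression, convex regression and trend filtering are special cases. For the monotone smoothing spline with parameter $cn^{-2/3}$ and a non-constant regression function, the limiting risk decreases strictly in $c$. For every $c>0$ it is smaller than that of isotonic regression and that of the unconstrained spline with the same parameter. The corresponding comparisons hold for every $k$.

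*Key words and phrases:* Convex regression, Degrees of freedom, Isotonic regression, Smoothing spline, Subadditivity, Trend filtering.

## 1 Introduction

A monotone regression function can be estimated by imposing the order restriction, by smoothing, or by doing both. Tantiyaswasdikul and Woodroofe in [17] (TW below) do both, adding $\alpha\int f'^2$ to the least squares criterion and minimizing over non-decreasing $f$. Pal and Woodroofe in [15] showed that, for a smooth and strictly increasing regression function, this estimator behaves like a Laplace kernel estimator when $\alpha n^{2/3}\to\infty$. In that range the restriction has no first order effect. Their simulations nevertheless indicate that the combination improves on both the least squares estimator (LSE) and the unconstrained spline. The two ingredients interact when $\alpha$ is of order $n^{-2/3}$, and there the Green's function approximation is no longer available.

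The two ends of the TW family share a constant. The Laplace kernel satisfies $\int K^2=K(0)/2$, so the total variance of the spline is about $\sigma^2/2$ times its degrees of freedom. For the isotonic LSE, Meyer and Woodroofe in [14] corrected the residual degrees of freedom by about $1.5$ times the number of levels, which corresponds to the same factor $1/2$. We show that this is one case of a general law. For least squares with a convex penalty or restriction on $k$th differences,

$$\text{risk}\ \sim\ \Big(1-\frac1{2k}\Big)\,\sigma^2\times\text{degrees of freedom}.$$

The assumptions are equal spacing, i.i.d. errors with eight moments, a $C^k$ regression function obeying the restriction, and penalty weight $n^{-2k/(2k+1)}$. The $k$th derivative must also lie strictly inside the permitted range somewhere. Under these assumptions we obtain the limit of the normalized loss and prove both comparisons suggested by [15].

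Earlier exact results concern the two ends. For linear splines the factor follows from eigenvalue asymptotics, as in Craven and Wahba in [3]. For $k=2$ it is the leading term of the rule of thumb $2\,\mathrm{tr}S-\mathrm{tr}S^2\approx1.25\,\mathrm{tr}S$ of Hastie and Tibshirani in [11]. For the isotonic LSE, the limiting loss is in Durot in [6], and the limiting number of jumps is determined by the computations of Groeneboom in [8]. Zhang in [20], and recently Shang in [16], bound the isotonic risk for general signals. For convex regression, Groeneboom, Jongbloed and Wellner in [9] found the pointwise limit law, and Guntuboyina and Sen in [10] and Bellec in [1] bounded the risk. Tibshirani in [18] gives the rate of trend filtering. We know of no earlier exact risk for the TW estimator at $\alpha\asymp n^{-2/3}$, and no earlier form of the law for a general penalty.

The proof borrows three ideas from outside statistics. These are the subadditive cell problem of stochastic homogenization (Dal Maso and Modica in [4]), a dilation argument of virial type (Derrick in [5]), and the differentiation of a limiting free energy by convexity (Griffiths in [7]). The results concern a fixed regression function and squared error summed over an interval. They do not give pointwise distributions.

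Section 2 defines the estimators. Section 3 proves the main theorem, and Section 4 derives the comparisons and some applications. Three lemmas are proved in the Appendix.

## 2 The Penalized Estimator

Consider the model

$$Y_i=\phi(t_i)+\epsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n.$$

Fix an integer $k\ge1$, and put $L=n^{1/(2k+1)}$ and $N=n/L=L^{2k}$. With $\Delta$ the forward difference, let $\hat f$ be the minimizer over $\mathbb R^n$ of

$$\sum_{i=1}^n(Y_i-f_i)^2+\frac1N\sum_{i=1}^{n-k}\psi(n^k\Delta^kf_i).\tag{1}$$

The following assumptions hold throughout.

**A1.** The errors are i.i.d. with mean zero, variance $\sigma^2>0$ and a finite eighth moment.

**A2.** The function $\psi:\mathbb R\to[0,\infty]$ is convex and not constant. The set $D=\{\psi<\infty\}$ is a closed interval with non-empty interior, and $\psi$ is continuous on $D$.

**A3.** $\phi\in C^k[0,1]$, and $\phi^{(k)}(t)\in D$ for all $t$.

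| $\psi$ on $D$ | $D$ | Estimator |
|---|---|---|
| $0$ | $[0,\infty)$ | isotonic LSE ($k=1$), convex LSE ($k=2$), and higher orders |
| $cx^2$ | $[0,\infty)$ | TW estimator with $\alpha=cn^{-2/3}$ ($k=1$), and its analogues |
| $cx^2$ | $\mathbb R$ | linear smoothing spline ($k=1$), Whittaker smoother |
| $c\lvert x\rvert$ | $\mathbb R$ | trend filtering, tuned at the minimax order |
| $0$ | $[-c,c]$ | least squares with a bounded $k$th derivative |

Write $x_-=\max(-x,0)$. After a change of signs if necessary, we may suppose in the proofs that $\psi(x)\to\infty$ as $x\to-\infty$. We may also suppose that either $\psi$ is Lipschitz on $\mathbb R$, or $\psi(x)/|x|\to\infty$ as $x\to-\infty$. In both cases, for bounded $\kappa$,

$$x_-\le C\{1+\psi(\kappa+x)\}.\tag{2}$$

Constants $C$ do not depend on $n$.

### 2.1 Characterization of the error

Let $\kappa_i=n^k\Delta^k\phi(t_i)$. This is an average of $\phi^{(k)}$ over $[t_i,t_{i+k}]$, so it lies in $D$. Fix an interval $J\subset[0,1]$ and numbers $m,b\in[1/2,2]$. Put $(m_i,b_i)=(m,b)$ if $t_i\in J$, and $(m_i,b_i)=(1,1)$ otherwise. Define

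$$G_n(v)=\sum_{i=1}^n(2b_iv_i\epsilon_i-m_iv_i^2)-\frac1N\sum_{i=1}^{n-k}\{\psi(\kappa_i+n^k\Delta^kv_i)-\psi(\kappa_i)\},$$

and let $M_n(m,b)=\max_vG_n(v)\ge0$. For $m=b=1$ the maximizer is the estimation error $\hat v_i=\hat f_i-\phi(t_i)$.

It is convenient to represent vectors by functions. Let $B$ be the cardinal B-spline of degree $k$, supported on $[0,k+1]$. Put $L'=(n-k)/N$ and

$$u(s)=\sqrt N\sum_{i=1}^nv_iB(Ns-i+k+1),\qquad 0\le s\le L'.$$

On the $j$th cell $((j-1)/N,j/N)$ we have $u^{(k)}=n^k\Delta^kv_j$, and there we set $\kappa(s)=\kappa_j$ and $b(s)=b_j$. By Jensen's inequality, the integral of $u^2$ over any set is at most $\sum v_i^2$, summed over the B-splines that meet the set.

The polynomials $B(x+k-l)$, $l=0,\dots,k$, are linearly independent on $[0,1]$ and sum to one. Hence there is a polynomial $\lambda$ with $\int_0^1\lambda(x)B(x+k-l)\,dx=1\{l=0\}$, and it satisfies $\int_0^1\lambda=1$. Define $W_n$ by $W_n(0)=0$ and $W_n'(s)=\sqrt N\epsilon_j\lambda(Ns-j+1)$ on the $j$th cell. Then

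$$\int_{(j-1)/N}^{j/N}u\,dW_n=v_j\epsilon_j,\qquad W_n(j/N)=N^{-1/2}\sum_{i\le j}\epsilon_i.$$

By A1 and the Marcinkiewicz–Zygmund inequality, $X=W_n$ satisfies

$$E|X(s)-X(t)|^8\le C|s-t|^4.\tag{3}$$

Brownian motion satisfies (3) as well.

For an interval $I$, let $I^*$ be the concentric interval of twice the length, and let $\|\cdot\|_I$ be the norm of $L^2(I)$.

**Lemma 1.** *Let $I$ have length $r\le1$, and let $u$ have a bounded $k$th derivative on $I^*$.*

*Property A: If $r\ge1/2$, then*

$$\int_I|u'|+\sum_{j<k}\sup_I|u^{(j)}|\le C\Big\{\|u\|_{I^*}+\int_{I^*}(u^{(k)})_-\Big\}.$$

*Property B: Let $X$ be a continuous process satisfying (3), and let $\tau>0$. There is a random variable $A_I$, not depending on $u$, with $EA_I^{8/3}\le C_\tau$, such that for all $g$ of bounded variation*

$$\Big|\int_Igu\,dX\Big|\le\big(\sup_I|g|+\mathrm{var}_I\,g\big)\Big\{A_I\|u\|_{I^*}+\tau\int_{I^*}(u^{(k)})_-\Big\}.$$

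Tile $[1/N,L'-1/N]$ by intervals $I$ such that the $I^*$ lie in $[0,L']$ and have bounded overlap. The tiles have lengths in $[1/2,1]$, except for $O(\log n)$ tiles whose lengths decrease geometrically towards the two ends. Put

$$\mathcal N=\sum_iv_i^2+\int_0^{L'}\psi(\kappa(s)+u^{(k)}(s))\,ds.$$

Suppose that $g$ has bounded supremum and variation on each tile. Property B and (2) give

$$\Big|\int_{1/N}^{L'-1/N}gu\,dW_n\Big|\le C\Big(\sum_IA_I^2\Big)^{1/2}\mathcal N^{1/2}+C\tau(\mathcal N+L),\tag{4}$$

where the sum is over the tiles on which $g$ is not identically zero.

**Lemma 2.** *At the maximizer of $G_n$, the variables $\mathcal N/L$ and $L^{-1}\sum_{t_i\in J}v_i\epsilon_i$ have bounded moments of order $4/3$.*

## 3 Asymptotic properties of the estimator

### 3.1 The limiting problem

Let $W$ be a two-sided Brownian motion with variance $\sigma^2$ per unit time. Let $\mathcal C_T$ consist of the functions on $\mathbb R$ that vanish off $[0,T]$ and have a Lipschitz $(k-1)$th derivative. For $m,b>0$ and $\kappa\in D$, put

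$$H_T(u)=2b\int u\,dW-m\int u^2-\int_0^T\{\psi(\kappa+u^{(k)})-\psi(\kappa)\},\qquad S_T(m,b,\kappa)=\sup_{u\in\mathcal C_T}H_T(u).$$

Since $\int u^{(k)}=0$, Jensen's inequality shows that the last integral is non-negative. A *near-maximizer* is any $u\in\mathcal C_T$ with $H_T(u)\ge S_T-1$.

We use one standard fact about convex functions. If they converge pointwise and the limit is differentiable at a point, then their subgradients at that point converge to its derivative.

**Proposition 1.** *As $T\to\infty$, $S_T/T$ converges in mean to $e(m,b,\kappa)=\sup_TES_T/T<\infty$. The limit has the following properties.*

*(i) For every $s>0$,*

$$e(m,b,\kappa)=e(ms^{2k},\,bs^{k-1/2},\,\kappa).\tag{5}$$

*(ii) It is convex in $(m,b)$. Its partial derivatives exist at $m=b=1$ and have the form*

$$\frac{\partial e}{\partial m}=-\rho(\kappa),\qquad\frac{\partial e}{\partial b}=\frac{4k}{2k-1}\rho(\kappa).$$

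*(iii) Both $e$ and $\rho$ are continuous in $\kappa\in D$, positive in the interior of $D$, and zero at its endpoints.*

*(iv) For $m=b=1$, near-maximizers satisfy, in probability,*

$$\frac1T\int u^2\to\rho(\kappa),\qquad\frac1T\int u\,dW\to\frac{2k}{2k-1}\rho(\kappa).$$

*Proof:* Taking $u=0$ gives $S_T\ge0$. Adding functions with adjacent supports shows that the supremum is superadditive in the interval. Cover $[0,T]$ by unit intervals and argue as in the proof of Lemma 2, with $X=W$. Every $u$ with $H_T(u)\ge-1$ then satisfies

$$|H_T(u)|+\int u^2+\int|u'|\le C\Big(1+T+\sum_IA_I^2\Big),\tag{6}$$

uniformly on compact sets of $(m,b,\kappa)$. So $ES_T\le C(1+T)$. Kingman's subadditive ergodic theorem [12] gives the convergence, and the limit is constant because $W$ has independent increments.

(i) Put $u_s(x)=as^ku(x/s)$ and $W_s(x)=\sqrt s\,W(x/s)$, for $a,s>0$. Then $W_s$ has the law of $W$, and

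$$u_s^{(k)}(x)=au^{(k)}(x/s),\qquad\int u_s\,dW_s=as^{k+1/2}\int u\,dW,\qquad\int u_s^2=a^2s^{2k+1}\int u^2.\tag{7}$$

For $a=1$ the values of the $k$th derivative are unchanged, whatever $\psi$ may be. Thus $S_{sT}(m,b,\kappa)$ has the law of $sS_T(ms^{2k},bs^{k-1/2},\kappa)$, and (5) follows.

(ii) Convexity holds because $H_T$ is affine in $(m,b)$. Take $b=1$, and let $u_\pm$ be near-maximizers for $m=1\pm\delta$, where $0<\delta<1/2$. Use $(u_++u_-)/2$ as a competitor for $m=1$. The parallelogram law and the convexity of $\psi$ give

$$\begin{aligned}S_T(1+\delta)+S_T(1-\delta)-2S_T(1)&\le2+\delta(\|u_-\|^2-\|u_+\|^2)-\tfrac12\|u_+-u_-\|^2\\&\le2+\tfrac12\delta^2\|u_++u_-\|^2.\end{aligned}$$

By (6), the corresponding second difference of $e$ is at most $C\delta^2$. A convex function with this property is differentiable at the point. By (5), $e(1,b,\kappa)=e(b^{-4k/(2k-1)},1,\kappa)$, which gives the derivative in $b$.

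(iii) The function $H_T(u)-T\psi(\kappa)$ is jointly concave in $(u,\kappa)$. So $e-\psi$ is concave in $\kappa$, and $e$ is continuous in the interior of $D$.

Let $e^\circ$ correspond to $\psi=0$ on $D=[0,\infty)$. Taking $a=d$ and $as^{k+1/2}=1$ in (7) shows that

$$e^\circ(m,b,d)=d^{2/(2k+1)}e^\circ(m,b,1).\tag{8}$$

If $\kappa$ is at distance $d>0$ from an endpoint of $D$, dropping the non-negative penalty gives $e(m,b,\kappa)\le e^\circ(m,b,d)$. At an endpoint only $u=0$ is feasible. Hence $e$ is continuous on $D$ and vanishes at its endpoints. The same follows for $\rho$ from the fact about convex functions.

If $\kappa$ is interior, some non-zero $u\in\mathcal C_1$ is feasible. Since $\int u\,dW$ is an unbounded random variable, $e\ge ES_1>0$. Finally, $e(1,b,\kappa)\le b\,e(1,1,\kappa)$ for $b\le1$, so $\partial e/\partial b\ge e>0$ at $m=b=1$.

(iv) A near-maximizer for $m=b=1$ satisfies

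$$S_T(m,b,\kappa)\ge S_T(1,1,\kappa)-1-(m-1)\int u^2+2(b-1)\int u\,dW.\tag{9}$$

Divide by $T$ and let $T\to\infty$. Then let $m\to1$ from either side with $b=1$, and likewise with the roles of $m$ and $b$ exchanged. $\square$

The next proposition shows that the regression problem is assembled from copies of the limiting one.

**Proposition 2.** *For $m,b\in[1/2,2]$, in probability,*

$$\frac{M_n(m,b)}L\to\int_Je(m,b,\phi^{(k)}(t))\,dt+\int_{[0,1]\setminus J}e(1,1,\phi^{(k)}(t))\,dt.$$

*Proof:* By Komlós, Major and Tusnády [13], under A1 the partial sums of the errors can be coupled with a Brownian motion with error $o(n^{1/8})$. Let $\bar W_n$ be the linear interpolation of the values $N^{-1/2}\sum_{i\le j}\epsilon_i$ at the points $j/N$. Since $\sqrt N\ge n^{1/3}$ and $\max_i|\epsilon_i|=o_P(n^{1/8})$, we may assume that

$$\sup_{[0,L']}\big(|W_n-W|+|\bar W_n-W|\big)=o_P(1).\tag{10}$$

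Fix a small $\delta>0$. Divide $[0,1]$ into finitely many intervals $J_l$ on which $\phi^{(k)}$ oscillates by less than $\delta^2/2$. Choose them so that each lies in $J$ or in its complement. Let $\bar\kappa_l$ be a value of $\phi^{(k)}$ on $J_l$, and let $(\bar m_l,\bar b_l)$ be the weights there. For large $n$, $|\kappa_i-\bar\kappa_l|\le\delta^2$ whenever $t_i$ is within $1/n$ of $J_l$. Below, $\omega(\delta)$ denotes non-random quantities, free of $n$, that tend to zero with $\delta$.

*Lower bound.* Call $l$ good if $\bar\kappa_l$ is at least $\delta$ away from the endpoints of $D$. For good $l$, shorten the interval $LJ_l$ by one at each end. Let $u_l$ be a near-maximizer on it for the parameters $(\bar m_l,\bar b_l,\bar\kappa_l)$, and let $H^{(l)}$ be its value. Put

$$u=\sum_{l\text{ good}}u_l,\qquad v_i=\sqrt N\int_{(i-1)/N}^{i/N}u.$$

On each block $\sum v_i^2\le\int u_l^2$. By (6) and (10), on each block

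$$\sum v_i\epsilon_i=\int u_l\,d\bar W_n=\int u_l\,dW+o_P(L).$$

Further, $a_i=n^k\Delta^kv_i$ is the average of $u^{(k)}$ against the density $NB(Ns-i+1)$. These densities sum to $N$, so Jensen's inequality gives

$$\frac1N\sum_{t_i\in J_l}\{\psi(\bar\kappa_l+a_i)-\psi(\bar\kappa_l)\}\le\int\{\psi(\bar\kappa_l+u_l^{(k)})-\psi(\bar\kappa_l)\}.$$

Now write

$$\kappa_i+(1-\delta)a_i=(1-\delta)(\bar\kappa_l+a_i)+\delta\{\bar\kappa_l+(\kappa_i-\bar\kappa_l)/\delta\}.$$

For good $l$ the term in braces lies in a fixed compact subset of $D$. The convexity and continuity of $\psi$ therefore give

$$M_n\ge G_n((1-\delta)v)\ge(1-\delta)\sum_{l\text{ good}}H^{(l)}-\omega(\delta)L-o_P(L).$$

By Proposition 1, $H^{(l)}/L\to|J_l|\,e(\bar m_l,\bar b_l,\bar\kappa_l)$. On the other blocks $e\le\omega(\delta)$. Letting $\delta\to0$ proves the lower bound.

*Upper bound.* Let $v$ maximize $G_n$, and let $u$ be its spline from Section 2.1. Fix $\eta>0$. Choose smooth functions $0\le\chi_l\le1$, compactly supported in the interior of $J_l$, such that $\chi=\sum\chi_l$ equals one outside finitely many intervals of total length $\eta$. Put

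$$u_l(s)=(1-\delta)\chi_l(s/L)u(s).$$

We show that these functions retain almost all of $G_n(v)$.

First consider the quadratic term. For large $n$, Section 2.1 gives

$$\sum_l\bar m_l\int u_l^2\le\sum_im_iv_i^2.\tag{11}$$

Next consider the noise. The $k+2$ terms $v_j\epsilon_j$ not covered by the tiles are $O_P(\sqrt L)$. Apart from these,

$$\sum_ib_iv_i\epsilon_i-\sum_l\bar b_l\int u_l\,dW_n=\delta\int b(s)u\,dW_n+(1-\delta)\int b(s)\{1-\chi(s/L)\}u\,dW_n.$$

At most $C\eta L+o(L)$ tiles contribute to the last integral. By (4) and Lemma 2, the right side has mean absolute value at most

$$(C\delta+C\tau+C_\tau\sqrt\eta)L+o(L),\tag{12}$$

for any $\tau>0$. Property A and Lemma 2 give $\int|u_l'|=O_P(L)$. So by (10), replacing $W_n$ by $W$ in $\int u_l\,dW_n$ costs $o_P(L)$.

Finally consider the penalty. We have $u_l^{(k)}=(1-\delta)\chi_lu^{(k)}+w_l$, where

$$|w_l|\le C_\chi L^{-1}\sum_{j<k}|u^{(j)}|$$

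on the support of $u_l$. If $\psi$ is Lipschitz, we use only that $\int|w_l|=O_P(1)$, which follows from Property A. Otherwise, for every $\gamma>0$ there is $C_\gamma$ such that $x_-\le C_\gamma+\gamma\psi(\kappa+x)$ for the relevant $\kappa$. Property A then bounds the $|u^{(j)}|$ on this support by $C(\mathcal N^{1/2}+C_\gamma+\gamma\mathcal N)$. As $\gamma$ is arbitrary, $\sup|w_l|=o_P(1)$.

Fix an interior point $\kappa^*$ of $D$, and put $\kappa_l'=(1-\delta)\bar\kappa_l+\delta\kappa^*$. Then

$$\kappa'_l+u_l^{(k)}=(1-\delta)\{\kappa(s)+\chi_lu^{(k)}\}+\delta z_l,\qquad z_l=\kappa^*+\frac{(1-\delta)(\bar\kappa_l-\kappa(s))+w_l}\delta.$$

In the Lipschitz case, $\delta\psi(z_l)\le C\delta+C|w_l|$. In the other case, $\delta\psi(z_l)\le C\delta$ everywhere, with probability tending to one. Since $\psi$ is convex and non-negative,

$$\psi(\kappa'_l+u_l^{(k)})\le\psi(\kappa(s)+u^{(k)})+(1-\chi_l)\psi(\kappa(s))+\delta\psi(z_l).$$

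Integrating, and using the uniform continuity of $\psi$ on compact subsets of $D$, we obtain

$$\sum_l\int_{LJ_l}\{\psi(\kappa_l'+u_l^{(k)})-\psi(\kappa_l')\}\le\int_0^{L'}\{\psi(\kappa(s)+u^{(k)})-\psi(\kappa(s))\}+\{\omega(\delta)+C\eta\}L+o_P(L).\tag{13}$$

Each $u_l$ is admissible for the limiting problem on $LJ_l$. Hence (11)–(13) and Proposition 1 bound $M_n/L$ by

$$\sum_l|J_l|\,e(\bar m_l,\bar b_l,\kappa_l')+\omega(\delta)+C\eta+o_P(1),$$

plus a term whose mean is at most $2/L$ times (12). Let $n\to\infty$, and then let $\eta$, $\tau$ and $\delta$ tend to zero in that order. The continuity of $e$ completes the proof. $\square$

We can now state the main result.

**Theorem 1.** *Assume A1–A3. Let $\rho$ be the function of Proposition 1, which depends only on $k$, $\psi$ and $\sigma$. For an interval $J\subset[0,1]$, put $\Lambda(J)=\int_J\rho(\phi^{(k)}(t))\,dt$. Then, in mean,*

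$$n^{-1/(2k+1)}\sum_{t_i\in J}\{\hat f_i-\phi(t_i)\}^2\to\Lambda(J),\tag{14}$$

$$n^{-1/(2k+1)}\sum_{t_i\in J}\epsilon_i\{\hat f_i-\phi(t_i)\}\to\frac{2k}{2k-1}\Lambda(J),\tag{15}$$

$$n^{-1/(2k+1)}\sum_{t_i\in J}\{\epsilon_i^2-(Y_i-\hat f_i)^2\}\to\frac{2k+1}{2k-1}\Lambda(J).\tag{16}$$

*If $J$ has positive length, then $\Lambda(J)>0$ exactly when $\phi^{(k)}$ takes a value interior to $D$ somewhere in $J$.*

*Proof:* Using $\hat v$ as a competitor for other values of $(m,b)$ gives

$$M_n(m,b)\ge M_n(1,1)-(m-1)\sum_{t_i\in J}\hat v_i^2+2(b-1)\sum_{t_i\in J}\hat v_i\epsilon_i.$$

Divide by $L$, apply Proposition 2, and argue as after (9). The limit may be differentiated under the integral sign, because $e$ is convex in $(m,b)$ and bounded on compact sets. This proves (14) and (15) in probability, and Lemma 2 supplies uniform integrability. The summand in (16) equals $2\epsilon_i\hat v_i-\hat v_i^2$. The last assertion follows from Proposition 1(iii). $\square$

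Define the degrees of freedom on $J$, and their observed counterpart, by

$$\mathrm{df}_J=\sigma^{-2}\sum_{t_i\in J}\mathrm{Cov}(\hat f_i,Y_i),\qquad\hat d_J=\sum_{t_i\in J}\frac{\partial\hat f_i}{\partial Y_i}.$$

**Corollary 1.** *Assume A1–A3 and $\Lambda(J)>0$. Then*

$$\frac{E\sum_{t_i\in J}\{\hat f_i-\phi(t_i)\}^2}{\sigma^2\,\mathrm{df}_J}\to1-\frac1{2k}.$$

*If the errors are normal, then also, in probability,*

$$\frac{\sum_{t_i\in J}\{\hat f_i-\phi(t_i)\}^2}{\sigma^2\,\hat d_J}\to1-\frac1{2k}.$$

*Proof:* The first statement follows by taking expectations in (14) and (15).

For the second, $Y\mapsto\hat f$ is a proximal map. It is therefore Lipschitz, and its Jacobian is almost everywhere symmetric with eigenvalues in $[0,1]$. For standard normal $z$ and Lipschitz $h$, the second order Stein identity (Bellec and Zhang in [2]) states that

$$E\{z^\top h(z)-\operatorname{div}h(z)\}^2=E\|h(z)\|^2+E\operatorname{tr}\{\nabla h(z)^2\}.$$

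Apply it with $z=\epsilon/\sigma$ and $h_i=1\{t_i\in J\}\hat v_i/\sigma$. The trace is at most $\hat d_J$, whose mean is $\mathrm{df}_J$ by Stein's lemma. The right side is thus $O(L)$. Hence $\sigma^2\hat d_J=\sum_{t_i\in J}\epsilon_i\hat v_i+O_P(\sqrt L)$, and Theorem 1 applies. $\square$

*Remark:* The function $\rho$ depends on the penalty, but the ratios in Theorem 1 do not. They are fixed by the exponents $2k$ and $k-1/2$ in (5).

## 4 Risk comparisons and applications

### 4.1 Effect of the smoothing parameter

For $c>0$, let $\hat f^c$, $e_c$ and $\rho_c$ correspond to the penalty $c\psi$. If $D\ne\mathbb R$, we also allow $c=0$, which means least squares subject only to the restriction.

**Theorem 2.** *Under A1–A3, $\rho_c(\kappa)$ is continuous and non-increasing in $c$ for every $\kappa\in D$. The convergence in (14) holds in probability, uniformly over compact sets of allowed values of $c$.*

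*Proof:* The limit $e_c=\sup_TES_T/T$ is finite, convex and lower semicontinuous in $c$, and so it is continuous. By the fact about convex functions, $\rho_c$ is continuous too.

Let $\mathrm{RSS}(c)=\|Y-\hat f^c\|^2$ and $c<c'$. Comparing the two criteria shows that the sum of the $\psi$ terms in (1) is no larger at $\hat f^{c'}$ than at $\hat f^c$. Strong convexity of the criterion for $c$ then gives

$$\|\hat f^c-\hat f^{c'}\|^2\le\mathrm{RSS}(c')-\mathrm{RSS}(c).\tag{17}$$

By (16), the right side divided by $L$ converges to

$$\frac{2k+1}{2k-1}\int_0^1(\rho_c-\rho_{c'})(\phi^{(k)}(t))\,dt.$$

Taking $\phi(t)=\kappa t^k/k!$ proves monotonicity.

For uniformity, apply Theorem 1 on a fine finite grid of values of $c$. By (17), an estimator between two neighbouring grid values differs from the one at the left value by at most their difference in RSS, in squared norm. By continuity, that difference is an arbitrarily small multiple of $L$, with probability tending to one. $\square$

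Thus, at this scale, no convex smoothness adjustment of the $k$th differences can increase the limiting loss of a shape restricted LSE. By uniformity, this remains true when $c$ is chosen from the data within a bounded range.

### 4.2 Comparison with the LSE and the unconstrained spline

Now take the penalty $cx^2$ on $D=[0,\infty)$, with $c\ge0$. For $k=1$ this gives the TW estimator. A star marks quantities for the unconstrained penalty $cx^2$ on $\mathbb R$. Put

$$K_c=\frac1{2\pi}\int_{-\infty}^\infty\frac{d\xi}{1+c\xi^{2k}}=\frac{c^{-1/(2k)}}{2k\sin\{\pi/(2k)\}}.$$

**Lemma 3.** *If $\kappa>0$ and $0<c_1<c_2$, then $\rho_{c_1}(\kappa)\ne\rho_{c_2}(\kappa)$.*

**Theorem 3.** *Let $\kappa>0$.*

*(a) The function $c\mapsto\rho_c(\kappa)$ is strictly decreasing on $[0,\infty)$. Its initial value is*

$$\rho_0(\kappa)=C_k\,\sigma^{4k/(2k+1)}\kappa^{2/(2k+1)},$$

*where $C_k\in(0,\infty)$ depends only on $k$.*

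*(b) For $c>0$, the unconstrained estimator has $\rho_c^*=(1-\frac1{2k})\sigma^2K_c$, whatever the value of $\phi^{(k)}$. If $Z$ is normal with mean zero and variance $\sigma^2K_c/(2kc)$, then*

$$\rho_c(\kappa)\le\rho_c^*-\Big(1-\frac1{2k}\Big)c\,E(Z+\kappa)_-^2<\rho_c^*.$$

*(c) As $c\to\infty$, $\rho_c(\kappa)/\rho^*_c\to1$.*

*Proof:* (a) Strict decrease follows from Theorem 2 and Lemma 3. The power of $\kappa$ comes from (8). Multiplying $u$, $W$ and $\kappa$ by a common factor multiplies $H_T$ by its square, which gives the power of $\sigma$.

(b) Let $u_*$ be the stationary Gaussian solution of $u_*+(-1)^kcu_*^{(2k)}=W'$. It is the convolution of $W'$ with the Green's function, whose Fourier transform is $(1+c\xi^{2k})^{-1}$. It has $k$ continuous derivatives, and

$$Eu_*^2+cE(u_*^{(k)})^2=\sigma^2K_c,\qquad cE(u_*^{(k)})^2=\frac{\sigma^2K_c}{2k}.$$

For feasible $u\in\mathcal C_T$ the penalty term in $H_T$ equals $c\int(u^{(k)})^2$. With $m=b=1$, integration by parts gives

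$$H_T(u)=\int_0^T\{u_*^2+c(u_*^{(k)})^2\}-\int_0^T\{(u-u_*)^2+c(u^{(k)}-u_*^{(k)})^2\}.$$

Without the restriction, take $u$ to be $u_*$ multiplied by a smooth cutoff that equals one on $[1,T-1]$. The second integral then has bounded mean, so $e_c^*=\sigma^2K_c$. With the restriction $u^{(k)}\ge-\kappa$, the second integrand is at least $c(u_*^{(k)}+\kappa)_-^2$. Hence

$$e_c\le\sigma^2K_c-cE(Z+\kappa)_-^2.$$

If $u$ is feasible and $b\ge1$, then $u/b$ is feasible. Thus $e_c(1,b,\kappa)\le b^2e_c(1,1,\kappa)$, with equality in the unconstrained case. By Proposition 1(ii), $\rho_c\le(1-\frac1{2k})e_c$ and $\rho_c^*=(1-\frac1{2k})e_c^*$. This proves (b).

(c) Use (7) with $s=c^{1/(2k)}$ and $as^{k+1/2}=1$. It gives

$$\rho_c(\kappa)=c^{-1/(2k)}\rho_1\big(\kappa c^{(2k+1)/(4k)}\big).$$

Each $u\in\mathcal C_T$ is feasible for large $\kappa$. Since $e=\sup_TES_T/T$, it follows that $e_1(m,1,\kappa)$ increases to $e_1^*(m,1)$ as $\kappa\to\infty$. The derivatives in $m$ converge, so $\rho_1(\kappa)\to\rho_1^*$. $\square$

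**Corollary 2.** *Assume A1, and let $\phi\in C^k[0,1]$ have a non-negative $k$th derivative. Let $J$ be an interval of positive length on which $\phi^{(k)}$ is not identically zero. For every $c>0$, the limit in (14) for the restricted quadratic smoother is strictly smaller than the limit for the restricted LSE. It is also strictly smaller than the limit for the unconstrained smoother with the same $c$.*

*Proof:* Integrate Theorem 3 over $J$, noting that $\rho_c(0)=0$. $\square$

*Remark:* For $k=1$ and $\alpha=cn^{-2/3}$, the unconstrained mean squared error $n^{-2/3}\rho_c^*$ equals $\sigma^2/(4n\sqrt\alpha)$. This is the variance found in [15]. The curve $\rho_c$ therefore descends from the isotonic risk towards that formula and stays strictly below both for every $c>0$.

### 4.3 Convex regression and trend filtering

For the restricted LSE and for trend filtering, let $\hat q$ be the number of knots, that is, of indices with $\Delta^k\hat f_i\ne0$. Almost everywhere, $\hat d_{[0,1]}=k+\hat q$; see [14], and Tibshirani and Taylor in [19].

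**Corollary 3.** *Assume A1 and $\phi\in C^k[0,1]$.*

*(a) If $\phi^{(k)}\ge0$, the LSE under $\Delta^kf\ge0$ satisfies, in mean,*

$$n^{2k/(2k+1)}\cdot\frac1n\sum_i\{\hat f_i-\phi(t_i)\}^2\to C_k\sigma^{4k/(2k+1)}\int_0^1|\phi^{(k)}|^{2/(2k+1)}.\tag{18}$$

*(b) For trend filtering with $\psi(x)=c|x|$, the left side of (18) has a positive limit. This limit is non-increasing in $c>0$ and is at least the right side of (18).*

*(c) Suppose that the errors are normal, and in case (a) that $\phi^{(k)}\not\equiv0$. Then in both cases $\sum_i\{\hat f_i-\phi(t_i)\}^2/(\sigma^2\hat q)\to1-\frac1{2k}$ in probability.*

*Proof:* Only the lower bound in (b) does not follow directly from the preceding results. By Proposition 1(iv) and the non-negativity of the penalty term,

$$\frac{2k+1}{2k-1}\rho(\kappa)\ge e(1,1,\kappa),$$

with equality for a pure restriction. For $\psi(x)=c|x|$, the penalty term vanishes whenever $\kappa+u^{(k)}$ does not change sign. Hence $e(1,1,\kappa)\ge e^\circ(1,1,|\kappa|)$, and the bound follows. $\square$

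For example, with normal errors and a non-affine $C^2$ convex function, each knot of the convex LSE accounts asymptotically for $\frac34\sigma^2$ of squared error.

Relation (16) also bears on the estimation of $\sigma^2$. Under A1–A3, if $\Lambda([0,1])>0$ and $\mathrm{df}=\mathrm{df}_{[0,1]}$, then

$$E\,\mathrm{RSS}=\sigma^2\Big\{n-\Big(1+\frac1{2k}\Big)\mathrm{df}\Big\}+o(\mathrm{df}).$$

The factor $1.5$ of [14] thus applies to all the first order estimators considered here. For convex regression the factor is $1.25$.

## 5 Appendix

### Proof of Lemma 1:

Replace $u(s)$ by $\sqrt r\,u(s_0+rs)$ and $X(s)$ by $X(s_0+rs)/\sqrt r$. This preserves the $L^2$ norm, the integral against $dX$ and condition (3). It multiplies $\int(u^{(k)})_-$ by $r^{k-1/2}\le1$. For $r\ge1/2$ it changes the terms in Property A by bounded factors. We may therefore take $r=1$.

On an interval $I'$ of length $h$, comparison of $u$ with its Taylor polynomial of degree $k-1$ gives

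$$\int_{I'}|u'|+\sum_{j<k}h^j\sup_{I'}|u^{(j)}|\le C\Big\{h^{-1/2}\|u\|_{I'}+h^{k-1}\int_{I'}|u^{(k)}|\Big\}.\tag{19}$$

Let $0\le\zeta\le1$ be smooth, equal to one on $I$, and compactly supported inside $I^*$. Using $|x|=x+2x_-$ and integrating by parts $k$ times,

$$\int_I|u^{(k)}|\le\int\zeta u^{(k)}+2\int_{I^*}(u^{(k)})_-\le C\|u\|_{I^*}+2\int_{I^*}(u^{(k)})_-.\tag{20}$$

Property A: This follows from (19) with $h=1$, and (20). $\square$

Property B: Let $\Xi$ be the Hölder constant of $X$ on $I$ with exponent $1/3$. By (3) and Kolmogorov's continuity theorem, $E\Xi^8\le C$. Divide $I$ into $p$ equal intervals $I'$. On each of them, integration by parts gives

$$\Big|\int_{I'}gu\,dX\Big|\le\Xi p^{-1/3}\big(\sup_I|g|+\mathrm{var}_I\,g\big)\Big(\sup_{I'}|u|+\int_{I'}|u'|\Big).$$

By (19) and the Cauchy–Schwarz inequality, the last factors sum to at most $C(p\|u\|_I+\int_I|u^{(k)}|)$. Choose $p=1+\lfloor(2C\Xi/\tau)^3\rfloor$ and apply (20). This proves the inequality with $A_I=C_\tau(1+\Xi^3)$. $\square$

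### Proof of Lemma 2:

Let $\mathcal A$ be the sum of all the $A_I^2$ and of the $k+2$ values $\epsilon_j^2$ whose indices are not covered by the tiles. There are $O(L)$ terms, so $E(\mathcal A/L)^{4/3}\le C_\tau$.

At the maximizer $G_n(v)\ge0$. Since $m_i\ge1/2$ and the $\psi(\kappa_i)$ are bounded, (4) gives

$$\tfrac12\mathcal N\le2\Big|\sum_ib_iv_i\epsilon_i\Big|+CL\le C\mathcal A^{1/2}\mathcal N^{1/2}+C\tau(\mathcal N+L)+CL.$$

For a small fixed $\tau$ this implies $\mathcal N\le C(\mathcal A+L)$. Apply (4) again, with $g$ the indicator of the cells for which $t_j\in J$. It gives $|\sum_{t_i\in J}v_i\epsilon_i|\le C(\mathcal A+L)$. $\square$

### Proof of Lemma 3:

For $u\in\mathcal C_T$ with $u^{(k)}\ge-\kappa$, write $H_T(u)=F(u)-cQ(u)$, where

$$F(u)=2\int u\,dW-\int u^2,\qquad Q(u)=\int(u^{(k)})^2.$$

Suppose that $\rho_{c_1}(\kappa)=\rho_{c_2}(\kappa)$, and let $u_1,u_2$ be near-maximizers for $c_1,c_2$. Proposition 1(iv) gives $F(u_1)-F(u_2)=o_P(T)$. The near-optimality of $u_2$ then gives $Q(u_2)\le Q(u_1)+o_P(T)$. Consequently $u=u_2$ is within $o_P(T)$ of the maximum for both values of $c$. Also $\|u\|^2+Q(u)\le CT$, with probability tending to one.

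Let $w\in\mathcal C_T$ be such that $u\pm w$ are feasible, and such that $w$ and $w^{(k)}$ are bounded uniformly in $T$. Compare $u$ with $u\pm tw$, and let $T\to\infty$ and then $t\to0$. This shows that

$$\int w\,dW-\int uw-c_j\int u^{(k)}w^{(k)}=o_P(T),\qquad j=1,2.$$

Since $c_1\ne c_2$,

$$\int w\,dW-\int uw=o_P(T).\tag{21}$$

We construct a $w$ for which (21) fails.

Let $\mathcal E=\{x\in[0,T]:u^{(k)}(x)\ge-\kappa/2\}$. Since $\int u^{(k)}=0$,

$$\kappa T=\int_0^T(u^{(k)}+\kappa)\le\tfrac12\kappa T+|\mathcal E|^{1/2}\{Q(u)+\kappa^2T\}^{1/2}.$$

So $|\mathcal E|\ge2\theta T$ for a constant $\theta>0$, with probability tending to one. Fix $r>0$, let $T$ run through multiples of $r$, and divide $[0,T]$ into intervals $I$ of length $r$. At least a fraction $\theta$ of them satisfy $|\mathcal E\cap I|\ge\theta r$.

Let $W_k$ be a $(k-1)$-fold integral of $W$, and let $\Pi$ be the space of polynomials of degree less than $k$. A bounded function on $I$ is the $k$th derivative of a function supported in $I$ exactly when it is orthogonal to $\Pi$. By duality in $L^1(\mathcal E\cap I)$, there is a function $w_I$, supported in $I$, with $|w_I^{(k)}|\le\frac\kappa21_{\mathcal E}$ and

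$$\int w_I\,dW=\frac\kappa2\min_{p\in\Pi}\int_{\mathcal E\cap I}|W_k-p|.$$

When $|\mathcal E\cap I|\ge\theta r$, Brownian scaling bounds this from below by $\frac\kappa2r^{k+1/2}V_I$. Here the $V_I$ are i.i.d. copies of

$$V=\inf\Big\{\int_A|W_k-p|:\ p\in\Pi,\ A\subset[0,1],\ |A|\ge\theta\Big\}.$$

We claim that $V>0$ almost surely. By the Remez inequality, the polynomials in a minimizing sequence are bounded, so a subsequence converges to some $p\in\Pi$. If $V=0$, then $W_k=p$ on a set of measure at least $\theta$. Differentiating $k-1$ times at almost every point of that set shows that $W$ is constant on a set of positive measure. This has probability zero, because the occupation measure of Brownian motion has a density.

Choose $z>0$ with $P(V<z)<\theta/2$, and put $w=\sum_Iw_I$. The functions $u\pm w$ are feasible, and $|w|\le\kappa r^k$. By the law of large numbers, with probability tending to one,

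$$\int w\,dW\ge\frac{\kappa\theta z}6\,r^{k-1/2}\,T,\qquad\Big|\int uw\Big|\le Cr^kT.$$

The constants $\theta$, $z$ and $C$ do not depend on $r$. For small $r$ these bounds contradict (21). $\square$
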